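# Approximate Strong Equilibria Under the Probabilistic Serial Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

The probabilistic serial (PS) rule can be manipulated by single agents and by coalitions. We determine how close its reporting game comes to having a strong Nash equilibrium, for $n$ agents with nonnegative additive utilities over $m$ houses. We prove that there is always a profile of reports from which no coalition can improve all of its members by more than a factor $O(\sqrt{\log m})$. Given the utilities, such a profile can be computed in polynomial time. We also prove a worst-case lower bound of $\Omega(\sqrt{\log\min\{n,m\}})$. The best guarantee is therefore $\Theta(\sqrt{\log m})$ whenever $m$ is at most polynomial in $n$, which includes the classical case $m=n$. In the same range, we determine up to constants the trade-off between stability against individual deviations and Pareto efficiency. Finally, we show that a constant factor is always achievable against coalitions that leave out a fixed fraction of the agents.

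## 1 Introduction

In the assignment problem, agents rank a set of objects, here called *houses*, and a rule divides the houses among them. The *probabilistic serial (PS)* rule lets all agents eat at the same speed, each from the highest-ranked house that is still available [Bogomolnaia and Moulin, 2001; Kojima, 2009]. Its outcome is envy-free and ordinally efficient with respect to the reports. However, agents may gain by misreporting, and both properties can fail in equilibrium [Ekici and Kesten, 2016].

Aziz et al. [2015] studied the pure Nash equilibria of PS. For two agents they constructed an equilibrium, the *threat profile*, in which each agent stands ready to eat whatever the other postpones. They left *strong* equilibria [Aumann, 1959], which must also withstand joint deviations, as a direction for future work. Coalitions have an opportunity that single agents lack: their members can stay away from each other's houses, and so trade on cardinal information that the rule never sees.

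We ask three questions. *(i) How well can a profile of reports resist all coalitions? (ii) Can such a profile be found efficiently? (iii) How much efficiency must be given up to keep individual agents from deviating?* Following Feldman and Tamir [2009], we measure a deviation by the largest factor that it secures for every member of the coalition.

The closest work is that of Huang et al. [2025]. They showed that, at the truthful profile, the worst-case gain of a coalition of size $k$ is exactly $k+1$. This gives a guarantee of $n+1$ against all coalitions. For a single agent and $m=n$, the factor is $3/2$ [Wang et al., 2020].

On the efficiency side, with one house per agent, Immorlica et al. [2017] showed that the truthful outcome can be improved for everyone by a factor $\Omega(\log n)$. Garg et al. [2025] proved the matching upper bound $1+\ln n$. Christodoulou et al. [2015] showed that the utilitarian price of anarchy is $\Theta(\sqrt n)$ for $m=n$ and normalized utilities. We know of no earlier lower bound on the gain of coalitions that grows with the instance and applies to every profile.

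Aziz et al. [2015] also state, with a proof sketch, that a pure Nash equilibrium always exists. We do not use that statement. Our negative results cover mixed equilibria, which exist by Nash's theorem.

**Contributions.** All results assume nonnegative additive utilities.

- Every instance has an $O(\sqrt{\log m})$-approximate strong equilibrium in pure strategies, computable in polynomial time from the utilities. Some instances require a factor $\Omega(\sqrt{\log\min\{n,m\}})$.
- For $\alpha$ and $\beta$ above an absolute constant, some profile is both an $\alpha$-approximate Nash equilibrium and $\beta$-approximately Pareto efficient, provided that $\alpha\beta$ exceeds a large constant times $\log m$. If $\alpha\beta$ is below a small constant times $\log\min\{n,m\}$, then even a lottery over profiles may be unable to achieve both.
- Some profile limits the gain of *every* member of *every* coalition of size $k<n$ to $O(n/(n-k))$. For coalitions of up to 99% of the agents, this is a constant.

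The upper bounds extend the threat profile to $n$ agents by means of an ascending auction. The lower bound comes from an instance whose agents are labelled binary trees. Our constants are large, and we have not tried to optimize them.

## 2 Preliminaries

There is a set $N$ of $n\ge2$ agents and a set $H$ of $m\ge2$ houses. Agent $i$ has utility $u_i(h)\ge0$ for house $h$, and positive utility for at least one house. A *fractional assignment* $y$ gives agent $i$ an amount $y(i)(h)\ge0$ of house $h$, with $\sum_i y(i)(h)=1$. Her utility is $u_i(y)=\sum_h u_i(h)\,y(i)(h)$. We write $\log$ for the logarithm to base 2, and $[L]$ for $\{1,\dots,L\}$.

**The Probabilistic Serial Rule and Equilibria.** A *profile* $\sigma$ consists of one strict ranking of $H$ per agent. From time $0$ to time $m/n$, each agent eats at unit speed from the first unfinished house in her ranking. She receives what she eats, and $u_i(\sigma)$ denotes her utility. A ranking is *truthful* if it lists the houses by nonincreasing utility.

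A profile $\sigma$ is **$\gamma$-strong** if no nonempty coalition can change its reports to obtain a profile $\sigma'$ with $u_i(\sigma')>\gamma\,u_i(\sigma)$ for all of its members. The $1$-strong profiles are the strong Nash equilibria.

Given a lottery over profiles, let $U_i=\mathbb E[u_i(\sigma)]$.

- The lottery is **$\alpha$-stable** if $\mathbb E[u_i(\sigma_{-i},\sigma_i')]\le\alpha U_i$ for every agent $i$ and every ranking $\sigma_i'$.
- It is **$\beta$-efficient** if no fractional assignment $y$ satisfies $u_i(y)>\beta U_i$ for all $i$.

We regard a single profile as a degenerate lottery. Pure, mixed and coarse correlated equilibria are all $1$-stable, and every $\gamma$-strong profile is $\gamma$-stable.

**Example 1.** Two agents have utilities $(10,2,1,0)$ and $(10,9,8,0)$ for $h_1,\dots,h_4$. The truthful profile coincides with the threat profile, so it is a Nash equilibrium. It yields utilities $6.5$ and $13.5$. If the agents instead begin their lists with $h_1,h_4$ and with $h_2,h_3$, they obtain $10$ and $17$. Hence the threat profile need not be strong.

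## 3 Unilateral Deviations

We first bound what an agent can secure by switching to the truth. The lemma plays the role of Lemma 1 of Christodoulou et al. [2015], for sets of houses in place of a single house.

**Lemma 1.** *Let $\sigma'$ arise from a profile $\sigma$ when agent $i$ switches to a truthful ranking. For $0\le\lambda<\max_hu_i(h)$, let $X_\lambda=\{h:u_i(h)>\lambda\}$, and let $\tau_\lambda$ be the time at which $X_\lambda$ is finished under $\sigma'$. Then:*

*(a) $u_i(\sigma')=\int\tau_\lambda\,d\lambda$, and $\tau_\lambda\ge1/n$.*

*(b) Under $\sigma$, at most $\tau_\lambda$ units of $X_\lambda$ remain at time $\tau_\lambda$. In particular, no agent receives more than $2\tau_\lambda$ units of $X_\lambda$ under $\sigma$.*

*Proof.* Under $\sigma'$, agent $i$ eats from $X_\lambda$ exactly until time $\tau_\lambda$. No house can be finished before time $1/n$. This gives (a).

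Let $r(h,t)$ and $r'(h,t)$ be the amounts of $h$ remaining at time $t$ under $\sigma$ and $\sigma'$. Put
$$D(t)=\sum_h\max\{0,\,r(h,t)-r'(h,t)\}.$$
Divide time into finitely many intervals on which no agent changes house in either run and the set $E=\{h:r(h,t)>r'(h,t)\}$ is constant. On such an interval, the slope of $D$ is the number of agents eating in $E$ under $\sigma'$ minus the number doing so under $\sigma$.

Suppose that $j\ne i$ eats $h\in E$ under $\sigma'$. Then $h$ is also available under $\sigma$, so there $j$ eats either $h$ or a house $g$ that she ranks higher. In the second case $r'(g,t)=0<r(g,t)$, so $g\in E$. Thus the slope of $D$ is at most $1$, and $D(t)\le t$. Taking $t=\tau_\lambda$ gives (b). ∎

The lemma shows that stable play is never very inefficient. As Garg et al. [2025] do for truthful play, we price what is eaten at time $t$ at about $1/t$.

**Theorem 1.** *Every $\alpha$-stable lottery is $\alpha(2+\ln m)$-efficient.*

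*Proof.* For a profile $\sigma$, let $e_h(t)$ be the number of agents eating $h$ at time $t$, and put
$$\pi(h)=\int_0^{m/n}\frac{e_h(t)}{\max\{t,1/n\}}\,dt .$$
These prices sum to $n(1+\ln m)$. By any time $\tau\ge1/n$, at most $\tau\pi(h)$ of house $h$ has been eaten.

Fix an assignment $y$, and let $\pi_i=\sum_h\pi(h)\,y(i)(h)$. Splitting each house into its eaten and uneaten parts at time $\tau_\lambda$, Lemma 1 gives
$$\sum_{h\in X_\lambda}y(i)(h)\le\tau_\lambda\pi_i+\tau_\lambda .$$
Integrating over $\lambda$, a truthful deviation earns agent $i$ at least $u_i(y)/(1+\pi_i)$. Stability and Jensen's inequality give $\alpha U_i\ge u_i(y)/(1+\mathbb E\pi_i)$. Also $U_i>0$, by stability and Lemma 1(a). Hence $\sum_iu_i(y)/U_i\le\alpha n(2+\ln m)$. ∎

## 4 Existence of Approximate Strong Equilibria

The next theorem shows that tolerating larger individual gains makes more efficient profiles available.

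**Theorem 2.** *For every instance and every $\alpha\ge1$, there is a profile $\sigma$ with the following properties.*

*(i) If $\sigma'$ agrees with $\sigma$ on the reports of at least $q\ge1$ agents, then every agent $i$ has*
$$u_i(\sigma')\le3200\,\alpha\,\frac nq\,u_i(\sigma).$$

*(ii) For every fractional assignment $y$, fewer than $n/2$ agents have*
$$u_i(y)>2\cdot10^5\Big(1+\frac{\log m}{\alpha}\Big)u_i(\sigma).$$

*For rational input, $\sigma$ can be computed in polynomial time.*

If $m<64$, let everyone report the same ranking. Then $u_i(\sigma)\ge\max_hu_i(h)/n$. It follows that $u_i(\sigma')\le m\,u_i(\sigma)$ and $\sum_iu_i(y)/u_i(\sigma)\le nm$, which imply both properties. We assume $m\ge64$ for the rest of the section.

We will divide the houses into blocks of geometrically increasing size. All agents rank the blocks in the same order, but they lead with different houses inside each block. The agents outside a coalition then clear the early blocks, whatever the coalition does. The same principle underlies the threat profile of Aziz et al. [2015] and the bluff profile of Aziz et al. [2017] for sequential allocation. The difficulty here lies in choosing the blocks.

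### 4.1 Choosing the Blocks

Put $L=\lfloor\log m\rfloor-5$ and $K=\lceil L/\alpha\rceil$. Then $m/64<2^L\le m/32$ and $1\le K\le L$.

**Cheap houses.** Let $x^*$ be a fractional assignment that maximizes $\prod_iu_i(x^*)$, and let $V_i=u_i(x^*)>0$. This is the Eisenberg–Gale program of a linear Fisher market, which can be solved exactly in polynomial time [Devanur et al., 2008]. First-order optimality gives
$$\sum_i u_i(y)/V_i\le n\quad\text{for every fractional assignment }y.\tag{1}$$
Give house $h$ the cost $\sum_ix^*(i)(h)\,u_i(h)/V_i$. These costs sum to $n$. Let $Z$ consist of the $2^{L+1}\le m/16$ cheapest houses, and let $V_i^Z$ be the part of $V_i$ that comes from $Z$. Then
$$\sum_iV_i^Z/V_i\le n/16.\tag{2}$$

**The auction.** Let $\nu$ be the power of two with $n\le\nu<2n$. For $0\le s\le L$, put
$$t_s=2^s/\nu,\qquad a_s=\max\{1,t_s\},\qquad c_s=\max\{1,1/t_s\}.$$
The numbers $a_s$ and $c_s$ are integers, and $a_s/c_s=t_s$. Block $s$ will take time of order $t_s$ to eat.

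Each agent has $a_s$ *slots* at each *level* $s\in\{0,\dots,L-1\}$. A slot can hold one bid on a house. A bid of agent $i$ on house $h$ at level $s$ has *weight* $1/a_s$ and *score* $t_su_i(h)$. Its *worth* is its weight times its score.

Each house has a *deadline* $d(h)$ and is *open* at the levels $s<d(h)$. To *close $h$ at level $s$* means to set $d(h)=s$ and delete all bids on $h$ at levels above $s$. Lowering a deadline corresponds to raising a price in an ascending auction for market equilibrium [Garg and Kapoor, 2006].

> **Algorithm 1: computing the blocks.**
>
> Start with no bids, with $d(h)=L$ for every house, and with a threshold $\theta_i=\infty$ for every agent. Apply the following steps in any order until neither is possible.
>
> **Pad.** If fewer than $2^s$ houses have deadline $s$, for some $s<L$, take a house of $Z$ with deadline $L$ and close it at level $s$.
>
> **Bid.** Take an agent $i$ with an empty slot. Among the pairs $(s,h)$ such that she has an empty slot at level $s$ and $h$ is open at $s$, choose one of highest score. The step is possible if her bids have total weight below $K$, or if this score exceeds $\theta_i$. In that case:
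> 1. Place the bid.
> 2. Replace $\theta_i$ by the minimum of $\theta_i$ and the score.
> 3. If $h$ now has $c_s$ bids at level $s$, close it at level $s$.
>
> Return the blocks $G_s=\{h:d(h)=s\}$ for $0\le s\le L$.

At all times, a house $h$ has at most $c_s$ bids at level $s$. It has fewer than $c_s$ if $s<d(h)$, and none if $s>d(h)$.

**Lemma 2.** *Algorithm 1 is well defined and takes polynomially many steps. At termination, each agent's bids have total weight below $K+1$, and for all $s\le L$,*
$$|G_s|\ge2^s,\qquad |G_0\cup\dots\cup G_s|\le64\cdot2^s .$$

*Proof.* Consider the houses with deadline $s<L$ at any moment. Those that received this deadline through bidding hold $c_s$ bids at level $s$, so they number at most $na_s/c_s\le2^s$. Those that received it through padding also number at most $2^s$, by the condition under which the last of them was padded.

Thus at most $2^{L+1}-2<|Z|$ houses have deadline below $L$. Some house of $Z$ is therefore always open at every level, so both steps are well defined. The bounds on the block sizes follow from these counts, the padding rule, and $32\cdot2^L\le m<64\cdot2^L$.

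There are at most $mL$ closings. A run of bids without a closing has length at most $n\sum_{s<L}a_s\le nL+m$. This bounds the number of steps.

Finally, consider the last bid placed by agent $i$ whose score did not exceed her threshold at the time. Her first bid qualifies, so there is such a bid. Her total weight was below $K$ before it and below $K+1$ after it, and its score is the final value of $\theta_i$. Houses never reopen. Hence a level at which she still had an empty slot never again offers a score above $\theta_i$. Her later bids all have scores above $\theta_i$, so they only refill levels that were full at that moment. Her weight therefore stays below $K+1$. ∎

### 4.2 The Profile

Call a final bid on a house $h$ *mature* if its level is $d(h)$ or $d(h)-1$. In the profile $\sigma$, every agent ranks $G_0$ first, then $G_1$, and so on. Within $G_s$, she begins as follows and lists the remaining houses arbitrarily.

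- **Case $s=0$.** She begins with her favourite house in $G_0$.
- **Case $s\ge1$ and $t_s\le1$.** If she has a mature bid in $G_s$, she begins with the best house of $G_s$ on which she has one. The other agents are spread as evenly as possible over the houses of $G_s$.
- **Case $t_s\ge2$.** Here $c_{s-1}=c_s=1$. So all mature bids in $G_s$ have level $s$, each house has at most one, and each agent has at most $t_s$. Since $|G_s|\ge nt_s$, we can give the agents disjoint sets of $t_s$ houses of $G_s$, each containing the houses of $G_s$ on which its owner has a mature bid. Each agent begins with her set.

**Lemma 3.** *Let $M_{i,s}=t_s\max_{h\in G_s}u_i(h)$. For every agent $i$,*
$$\max_sM_{i,s}\le24\,u_i(\sigma)\qquad\text{and}\qquad\sum_{s=0}^LM_{i,s}\le25\,\alpha\,u_i(\sigma).$$

*Proof.* Let $\Phi$ be the total worth of her final bids. For $s<L$, put $b_s=t_s\max\{u_i(h):d(h)>s\}$. The bidding rule gives two facts:

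- Each of her bids at level $s$ has score at least $\max\{b_s,\theta_i\}$.
- If she ends with an empty slot at level $s$, then $b_s\le\theta_i$ and her total weight is at least $K$.

*Her bids are worth as much as any $K$ levels.* Let $I$ be a set of $K$ levels, so that the slots in $I$ have total weight $K$. If some of these slots are empty, then her bids outside $I$ have at least the weight of the empty slots. Those bids have scores at least $\theta_i$, and $\theta_i\ge b_s$ at every level with an empty slot. In all cases, therefore, $\Phi\ge\sum_{s\in I}b_s$. Consequently
$$\Phi\ge\max_sb_s\qquad\text{and}\qquad\Phi\ge\frac KL\sum_{s<L}b_s\ge\frac1\alpha\sum_{s<L}b_s.\tag{3}$$

*Mature bids carry at least half of $\Phi$.* Take a bid of positive score on $h$ at a level $s\le d(h)-2$. Since $h$ is open at $s$, we have $c_s>1$, and so $a_s=a_{s+1}=1$. Since $h$ is also open at $s+1$, the number $b_{s+1}$ is at least twice the score of the bid, and hence exceeds $\theta_i$. Her slot at level $s+1$ is thus filled by a bid of at least twice the worth. Different bids lead to different slots in this way. The bids that are not mature therefore have total worth at most $\Phi/2$.

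*She collects at least a sixth of the mature worth.* Under $\sigma$, all agents enter $G_s$ at the same time and find it untouched. We go through the three cases.

For $s=0$, she obtains at least $1/n\ge t_0$ of her favourite house in $G_0$. This gives her utility at least $M_{i,0}$, which is at least the worth of her only possible bid in $G_0$.

For $s\ge1$ and $t_s\le1$, the number of agents who begin with any one house is at most
$$c_s+c_{s-1}+\lceil n/2^s\rceil\le4/t_s .$$
No house of $G_s$ is then finished less than $t_s/4$ after the block is entered. So she obtains at least $t_s/4$ of her first house $h$. Her mature bids in $G_s$ are worth at most $(t_s+t_{s-1})u_i(h)=\frac32t_su_i(h)$.

For $t_s\ge2$, she obtains her entire set, and a mature bid on a house $h$ is worth exactly $u_i(h)$.

It follows that $u_i(\sigma)\ge\Phi/12$. We also have $M_{i,0}\le u_i(\sigma)$, and $M_{i,s}\le2b_{s-1}$ for $s\ge1$. The lemma now follows from (3). ∎

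*Proof of Theorem 2.* (i) The $q$ agents who keep their reports eat from $G_0\cup\dots\cup G_s$ until it is finished. By Lemma 2, this happens by time $64\cdot2^s/q\le128(n/q)\,t_s$. No agent can obtain more than this amount of $G_s$. By Lemma 3,
$$u_i(\sigma')\le128\,\frac nq\sum_sM_{i,s}\le3200\,\alpha\,\frac nq\,u_i(\sigma).$$

(ii) A house outside $Z$ with deadline $s<L$ was closed by bidding. Its bids at level $s$ have total weight $c_s/a_s=1/t_s$. Hence
$$\sum_{h\notin Z}\frac1{t_{d(h)}}\le n(K+1)+\frac m{t_L}\le130\,nK .$$
Lemma 3 gives $u_i(h)\le24\,u_i(\sigma)/t_{d(h)}$ for every house, and in particular $u_i(\sigma)>0$. Therefore
$$\sum_i\frac{V_i-V_i^Z}{u_i(\sigma)}\le3120\,nK.\tag{4}$$
Apply Markov's inequality to (1), (2) and (4):

- Fewer than $n/4$ agents have $u_i(y)>4V_i$.
- Fewer than $n/8$ agents have $V_i^Z>V_i/2$.
- Fewer than $n/8$ agents have $V_i-V_i^Z>24960\,K\,u_i(\sigma)$.

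Every other agent satisfies
$$u_i(y)\le4V_i\le8(V_i-V_i^Z)\le2\cdot10^5K\,u_i(\sigma).$$
Since $K\le1+(\log m)/\alpha$, this proves (ii). The running time follows from Lemma 2. ∎

**Corollary 1.** *Every instance has an $O(\sqrt{\log m})$-strong profile. For rational utilities, one can be computed in polynomial time.*

*Proof.* Apply Theorem 2 with $\alpha=\lceil\sqrt{\log m}\,\rceil$. Property (i) handles coalitions with fewer than $n/2$ members, and property (ii) handles all others. ∎

## 5 Limits of Approximate Strong Equilibria

We now show that the trade-off in Theorem 2 is optimal up to constants when $m$ is at most polynomial in $n$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $0\le q<n$ be an integer, let $\mu=\min\{m,\,n/(q+1)\}$, and let $\alpha,\beta\ge1$ satisfy $\alpha\beta\le c\log\mu$. Then there is an instance with $n$ agents and $m$ houses such that, for every $\alpha$-stable lottery, every coalition of at least $n-q$ agents has a joint report that gives each member $i$ utility greater than $\beta U_i$, whatever the other agents report. Each agent's utilities can be taken positive and distinct.*

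It is not enough to show that stable lotteries have low average utility. A stable profile may favour a small group, whose members then refuse to join a coalition and carry out threats against it. We need an instance in which every group can be offered more.

### 5.1 The Instance

Put
$$L=\Big\lfloor\frac{\log\mu}5\Big\rfloor,\qquad r=\lceil\log_4L\rceil+1,\qquad R=L^r,\qquad\varepsilon=\frac{64\alpha}L .$$
By taking $c$ small, we may assume that $L$ exceeds any fixed constant and that $\beta\varepsilon\le1/160$. In particular, $\varepsilon\le1$ and $R\le2^L$.

**Houses.** For every word $w\in[L]^r$ there is a *district* of $2^{L+w_1}$ houses, where $w_1$ is the first letter of $w$. We identify districts with their words. The districts contain at most $2^{3L}$ houses in total. The remaining houses are *spare*.

**Agents.** A *$k$-tree* is a complete ordered binary tree of depth $k$ whose non-root nodes are labelled with letters of $[L]$. Each path from the root to a leaf spells a word, and $W(T)$ denotes the set of words spelled in $T$. For a letter $s$ and an $(r-1)$-tree $P$, define the *cone*
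$$\Gamma(s,P)=\{sv:v\in W(P)\}\subseteq[L]^r.$$
A *random cone* is obtained by choosing $s$ and $P$ independently and uniformly. The word given by its leftmost leaf is uniform in $[L]^r$.

Let $T^-$ denote the tree $T$ without its leaves. For a uniformly random $r$-tree $T$:

- $W(T)$ is the union of two independent random cones $\Gamma^1(T)$ and $\Gamma^2(T)$, one for each child of the root.
- $T^-$ is a uniformly random $(r-1)$-tree.

The number of $r$-trees is at most $L^{2^{r+1}}\le L^{8\sqrt L}\le2^L\le n$. Give each agent $i$ an $r$-tree $T_i$, using all trees as equally often as possible. Then every nonnegative function $f$ satisfies
$$\tfrac n2\,\mathbb E f(T)\le\sum_if(T_i)\le2n\,\mathbb E f(T).\tag{5}$$

**Utilities.** The districts in $W(T_i)$ are *primary* for agent $i$. The other districts in $\bigcup_{s\in[L]}\Gamma(s,T_i^-)$ are *secondary*. She values a whole primary district at $1$ and a whole secondary district at $\varepsilon$, with the value divided equally among its houses. She values all other houses at $0$.

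### 5.2 What Stability Implies

Fix an $\alpha$-stable lottery. Let $x_j(w)$ be the random fraction of district $w$ that agent $j$ receives. For a set $\Gamma$ of districts, put
$$g(\Gamma)=\mathbb E\Big[\max_{j\in N}\sum_{w\in\Gamma}x_j(w)\Big].$$
Let $\bar g$ be the mean of $g$ over a random cone. Since the leftmost word of a random cone is uniform,
$$\sum_wg(\{w\})\le R\,\bar g.\tag{6}$$

The first lemma says that no agent receives much of a typical cone.

**Lemma 4.** *$n\bar g\le\varepsilon R/4$.*

*Proof.* Fix an agent $i$ and a realized profile, and use the notation of Lemma 1. For $\lambda\in[\varepsilon2^{-L-s-1},\varepsilon2^{-L-s})$, the set $X_\lambda$ contains every house of the cone $\Gamma(s,T_i^-)$. By Lemma 1(b),
$$2\tau_\lambda\ge2^{L+s}\max_j\sum_{w\in\Gamma(s,T_i^-)}x_j(w).$$
These intervals of $\lambda$ are disjoint for $s\in[L]$. Integrating over them, taking expectations and using stability, we obtain
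$$\alpha U_i\ge\frac\varepsilon4\sum_{s\in[L]}g\big(\Gamma(s,T_i^-)\big).$$
Summing over the agents and applying (5) gives
$$\sum_iU_i\ge\frac{\varepsilon Ln\bar g}{8\alpha}=8n\bar g.$$

On the other hand, secondary districts contribute at most $\varepsilon R$ to $\sum_iU_i$. Primary districts contribute at most
$$\sum_i\big(g(\Gamma^1(T_i))+g(\Gamma^2(T_i))\big)\le4n\bar g .$$
Thus $8n\bar g\le\varepsilon R+4n\bar g$. ∎

The second lemma says that every group receives only a small part of what its primary districts could provide.

**Lemma 5.** *Let $B$ be a set of districts, and let $J=\{i:W(T_i)\subseteq B\}$. Then $\sum_{i\in J}U_i\le10\,\varepsilon|B|$.*

*Proof.* Put $\rho=|B|/R$. For a word $z$ of length less than $r$, let $\rho(z)$ be the fraction of the districts beginning with $z$ that lie in $B$. For the empty word, this is $\rho$.

Call $v\in[L]^{r-1}$ *heavy* if some prefix $z$ of $v$ has $\rho(z)\ge1/8$, where the empty word and $v$ itself count as prefixes. Otherwise call $v$ *light*. We split the utility of $J$ into three parts.

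*Primary districts.* A random cone lies in $B$ with probability at most $\rho$. The two cones of a random tree are independent. So by (5) and Lemma 4, this part is at most
$$2n\,\mathbb E\Big[g(\Gamma^1)\mathbf 1_{\Gamma^2\subseteq B}+g(\Gamma^2)\mathbf 1_{\Gamma^1\subseteq B}\Big]\le4n\bar g\rho\le\varepsilon|B|.$$

*Secondary districts $sv$ with $v$ heavy.* For each heavy word, take its shortest prefix $z$ with $\rho(z)\ge1/8$. Distinct prefixes of this kind have disjoint sets of extensions, and $B$ contains at least an eighth of the districts extending each. Hence at most a fraction $8\rho$ of the words in $[L]^{r-1}$ are heavy. There are thus at most $8|B|$ districts $sv$ with $v$ heavy, and they contribute at most $8\varepsilon|B|$.

*Secondary districts $sv$ with $v$ light.* Fix a light word $v$, and let $v_{\le j}$ be its prefix of length $j$. In a random $r$-tree, fix a path from the root to a node of depth $r-1$. This path spells $v$ with probability $L^{1-r}$. Condition on that event.

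For each $j=0,\dots,r-1$, choose a leaf whose last ancestor on the path has depth $j$. The paths to these $r$ leaves share no node outside the fixed path. The leaves therefore spell independent uniform extensions of $v_{\le0},\dots,v_{\le r-1}$. All of these words lie in $B$ with probability
$$\prod_{j=0}^{r-1}\rho(v_{\le j})\le\rho\,8^{1-r}.$$
There are $2^{r-1}$ choices of path, and $4^{r-1}\ge L$. Therefore
$$\Pr\big[v\in W(T^-)\text{ and }W(T)\subseteq B\big]\le2^{r-1}L^{1-r}\rho\,8^{1-r}\le\rho/R .$$
By (5), each district $sv$ with $v$ light is secondary for at most $2n\rho/R$ members of $J$. Each of them receives an expected fraction of at most $g(\{sv\})$. By (6) and Lemma 4, this part is at most
$$\varepsilon\cdot\frac{2n\rho}R\cdot R\bar g\le\frac{\varepsilon^2|B|}2\le\varepsilon|B|.$$

Adding the three parts proves the lemma. ∎

### 5.3 The Joint Deviation

*Proof of Theorem 3.* Give agent $i$ the demand $\delta_i=\beta U_i$. By (6) and Lemma 4,
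$$\delta_i\le\beta\sum_wg(\{w\})\le\beta R\bar g\le R^2/n.$$

*Assigning districts.* By Lemma 5 and $\beta\varepsilon\le1/160$, the total demand of any set of agents is at most $1/16$ times the number of districts that are primary for at least one of them. By the max-flow min-cut theorem, each agent's demand can be split among her primary districts so that every district has load at most $1/16$.

We round as in Lenstra et al. [1990]. Shifting demand around cycles makes the bipartite support graph a forest without changing any load. In a forest, fewer than $R$ agents are split between several districts. Move each of them entirely to one of her primary districts. Every agent now has a single district, and every load is at most $1/16+R^3/n\le1/8$.

*Assigning houses.* An agent $i$ placed in district $w$ needs more than
$$A_i=\delta_i\,2^{L+w_1}\le2^{4L}/n$$
units of its houses. Let $\ell_i$ be the least integer power of two that exceeds $\max\{A_i,1/n\}$. Then $\ell_i\le2A_i+2/n$. Moreover $1/n<\ell_i\le\ell^*$, where $\ell^*=2^{4L+1}/n\le1/2$. So the numbers $\ell_i$ take at most $4L+1$ values.

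In each district, divide the agents with a common value $\ell$ into groups of size $1/(2\ell)$, allowing one smaller group for each value. The number of groups in district $w$ is at most
$$\sum_{i\text{ placed in }w}2\ell_i+4L+1\le\tfrac12\,2^{L+w_1}+4L+5\le2^{L+w_1}.$$
Each group can therefore be given its own house in the district.

*The reports.* Every coalition member lists her group's house first and the spare houses next. By time $\ell^*$, all agents together have eaten $2^{4L+1}$ units, while there are at least $2^{5L}-2^{3L}$ spare houses. Until then, no member eats from the house of another group. In the same period, the agents outside the coalition eat at most $q\ell^*\le1/2$ units in total.

By time $\ell_i$, the coalition members in the group of agent $i$ eat at most $1/2$ of their house. The house thus lasts until time $\ell_i$. Member $i$ receives at least $\ell_i>A_i$ of it, so her utility exceeds $\beta U_i$.

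*Positive and distinct utilities.* Suppose that the conclusion fails along a sequence of utility profiles converging to the one above. Pass to a subsequence on which the failing coalition is fixed and the stable lotteries converge. The limit lottery is $\alpha$-stable for the original utilities, so the coalition has a successful joint report against it. Success consists of finitely many strict inequalities, and these also hold far along the subsequence. This is a contradiction. Hence the conclusion survives every sufficiently small perturbation of the utilities. ∎

### 5.4 Consequences

We can now answer the questions of the introduction.

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following hold for all $n,m\ge2$.*

*(a) Every instance has a $C\sqrt{\log m}$-strong profile. If $1\le\gamma\le\sqrt{c\log\min\{n,m\}}$, then some instance has no $\gamma$-strong profile.*

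*(b) If $\alpha,\beta\ge C$ and $\alpha\beta\ge C\log m$, then every instance has a profile that is $\alpha$-stable and $\beta$-efficient. If $\alpha,\beta\ge1$ and $\alpha\beta\le c\log\min\{n,m\}$, then some instance has no lottery with both properties.*

*Proof.* The positive part of (a) is Corollary 1. For the positive part of (b), apply Theorem 2 with parameter $\alpha/6400$. A unilateral deviation leaves $n-1\ge n/2$ reports unchanged, so (i) gives $\alpha$-stability. For large $C$, property (ii) gives $\beta$-efficiency.

Both negative parts follow from Theorem 3 with $q=0$. For (a), take $\alpha=\beta=\gamma$ and recall that a $\gamma$-strong profile is $\gamma$-stable. ∎

Taking $\alpha=1$ in Theorem 3 gives instances in which every Nash equilibrium, pure or mixed, is worse for all agents than some pure profile by a factor $\Omega(\log\min\{n,m\})$. By Theorem 1, this is tight when $m$ is at most polynomial in $n$.

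We also learn for which coalition sizes a constant guarantee is possible.

**Corollary 2.** *Let $1\le q<n$, and allow only coalitions of at most $n-q$ agents. The best factor that can be guaranteed over all instances is*
$$O\big(\min\{n/q,\ \sqrt{\log m}\}\big)\qquad\text{and}\qquad\Omega\big(\sqrt{\log\min\{n/q,\ m\}}\big).$$
*In particular, it stays bounded exactly when $\min\{n/q,m\}$ stays bounded.*

*Proof.* The upper bound follows from Theorem 2(i) with $\alpha=1$ and from Corollary 1. The lower bound follows from Theorem 3 with $\alpha=\beta$, since $n/(q+1)\ge n/(2q)$. ∎

## 6 Conclusions

When the number of houses is at most polynomial in the number of agents, the best worst-case approximation to a strong equilibrium under PS is $\Theta(\sqrt{\log m})$. The square root comes from a conflict between two kinds of deviation. Deterring single agents requires valuable houses to be eaten early and shared widely. Deterring large coalitions requires those houses to be left to the agents who value them most.

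Several questions remain open. Our bounds do not match when $m$ is superpolynomial in $n$, and Corollary 2 leaves a gap in the dependence on coalition size. Our profile is also built from full knowledge of the utilities. It would be interesting to know whether agents can reach a comparable profile through natural dynamics.
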